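# Offline Policy Evaluation under Confounding with a Trending Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Memoryless confounders of sensitivity $1+\varepsilon$ can force a bias of order $\varepsilon$ on every offline value estimate. We ask how much of this bias survives when the dynamics are stationary but each action's logit in the behavior policy follows a linear trend in time. With three or more actions, the answer is arithmetic. Let $D$ be the least number of other actions, with repetition, whose trends average to the trend of action $a$. Long episodes determine the transition law under $a$ up to $\Theta(\varepsilon^D)$. Consistent estimation is possible if and only if $D=\infty$, at every positive sensitivity level and even when the trends are unknown. For known trends, we find the exact order of the bias at every horizon and characterize when polynomial rates are possible. For almost every trend vector, all actions can be learned from quasi-polynomially many episodes.

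## 1 Introduction

Decision makers often change their habits over an episode while the environment stays the same. A clinician may grow more reluctant to give high doses, although each dose works as before. Time then shifts the actions without affecting their consequences, so it might help to remove confounding.

Kausik et al. [2024] prove an $\Omega(\varepsilon H)$ lower bound for offline policy evaluation (OPE) over horizon $H$ under memoryless confounders. Their example has a stationary behavior policy. Their model-based method also covers stationary dynamics with a *time-dependent* behavior policy, by intersecting one uncertainty set per timestep. We study what such data really reveal under a simple form of time dependence, a linear trend $v_a$ in the logit of each action $a$.

- **Q.1.** *How much confounding bias does a trend remove?*
- **Q.2.** *Which trends remove all of it, and at what sample complexity?*
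- **Q.3.** *What follows for policy optimization?*

One might expect to learn only the actions with the largest and smallest trends, since only these take over when the trend is extrapolated. This is false. For trends $(0,\vartheta,1)$ with $0<\vartheta<1$, the bias for the middle action has order $\varepsilon^q$ if $\vartheta=p/q$ in lowest terms. It vanishes for long episodes if $\vartheta$ is irrational.

| | Commensurable trends | Incommensurable trends |
|---|---|---|
| $D<\infty$ | Bias $\Theta(\varepsilon^D)$ (Theorems 1, 2) | Bias $\Theta(\varepsilon^D)$ (Theorems 1, 2) |
| $D=\infty$ | Consistent, at a polynomial rate (Theorem 4) | Consistent (Theorem 3), never at a polynomial rate (Theorem 5) |

*Table 1: Worst-case difficulty of learning one action's transition law from long episodes, with known trends.*

**Paper Structure and Contributions.**

*Resonant actions, Section 3:* We prove bounds that match in their order in $\varepsilon$, for every trend and horizon. The absence of a trend is the case $D=1$.

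*Non-resonant actions, Section 4:* We show that $D<\infty$ is the only obstruction to consistency, and we study the rates.

*Policy optimization, Section 5:* We transfer the upper and lower bounds to suboptimality.

**Related Work.** Kallus and Zhou [2020], Bruns-Smith [2021] and Bruns-Smith and Zhou [2023] bound policy values under sensitivity models. In our setting time is an instrument, as in the trend-in-trend design of Ji et al. [2017]. Olivas-Martinez and Tchetgen Tchetgen [2026] combine instruments with the marginal sensitivity model. For binary treatments, additive and multiplicative selection models identify average effects [Wang and Tchetgen Tchetgen, 2018; Liu et al., 2025]. Our assumption is a multi-action form of the logistic selection model of Tchetgen Tchetgen [2024], who identifies the effect on units whose treatment the instrument can change.

Reaching an extreme action by extrapolation is a form of identification at infinity [Heckman, 1990]. For many alternatives, Fox et al. [2012] and Lee and Salanié [2018] use covariates or thresholds that range over an open set. Our logits move along a single line. Davezies et al. [2021] show that bounds in binary logit panels shrink exponentially with panel length. To our knowledge, the arithmetic criterion, which appears only with three or more actions, is new. A comparable discontinuity at rational parameters occurs in interference channels [Etkin and Ordentlich, 2009].

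Our proofs borrow three classical devices: toric differential operators [Gelfand et al., 1989], rational bases for the exponents of a Dirichlet series [Bohr, 1918], and Hermite–Padé approximation [Mahler, 1931].

## 2 Setup and Assumptions

### 2.1 Background

A confounded MDP has $S$ observed states, $A\ge2$ actions, finitely many confounder values, horizon $H\ge2$ and known rewards $r(s,a)\in[0,1]$. We observe $n$ independent trajectories $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ from a behavior policy $\pi_{b,h}(a\mid s,u)$. Its average over the confounder $u$ is $\pi_{b,h}(a\mid s)$. Evaluation policies are Markov and ignore $u$. Their values $V^\pi$ refer to a fixed initial distribution.

### 2.2 Assumptions on Sensitivity and Trends

**Assumption 1 (Stationary Memoryless Confounding).** Each step draws a fresh $u\sim P(\cdot\mid s)$. Neither this law nor $\mathbb P(s'\mid s,a,u)$ depends on $h$.

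**Assumption 2 (Sensitivity and Overlap).** For all $h,s,a,u$, the odds of $\pi_{b,h}(a\mid s,u)$ are within a factor $\Gamma=1+\varepsilon>1$ of the odds of $\pi_{b,h}(a\mid s)$. Also $\pi_{b,1}(a\mid s)\ge\tau$, where $0<\tau\le1/(2A)$.

**Assumption 3 (Linear Trend).** With $x_h=(h-1)/(H-1)$,
$$\pi_{b,h}(a\mid s,u)\ \propto\ w(s,a,u)\,e^{v(s,a)x_h}.$$

Models satisfying all three assumptions are *admissible*. The positive weights $w$ and the number of confounder values are unknown.

Fix a pair $(s,a)$ and write $v_j=v(s,j)$. We call $v$ *commensurable* if all differences $v_i-v_j$ are integer multiples of one real number.

**Definition 1 (Resonance Order).** Let $D$ be the least $d\ge1$ such that
$$v_a=\frac{v_{j_1}+\dots+v_{j_d}}{d}\qquad\text{for some } j_1,\dots,j_d\ne a,$$
with repetition allowed. We then call $a$ *resonant*. If there is no such $d$, set $D=\infty$.

### 2.3 A Model-Based Method

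Values depend on the marginalized kernel $\mathbb P(s'\mid s,a)=\sum_uP(u\mid s)\mathbb P(s'\mid s,a,u)$. The data form a Markov process with one-step laws
$$J_h(a,s'\mid s)=\sum_uP(u\mid s)\,\pi_{b,h}(a\mid s,u)\,\mathbb P(s'\mid s,a,u).$$
Call two models *$\delta$-close* if $\|J_h(\cdot\mid s)-J'_h(\cdot\mid s)\|_1\le\delta$ for every $h$.

Let $W(\delta,H)$ be the supremum of the total variation distance between $\mathbb P(\cdot\mid s,a)$ and $\mathbb P'(\cdot\mid s,a)$ over $\delta$-close admissible models with trend $v$. For unknown trends, fix $R\ge\max(1,\|v\|_\infty)$. Define $W^*(\delta,H)\ge W(\delta,H)$ in the same way, but let the second model have any trend in $[-R,R]^A$.

> **Algorithm 1: Trend-Constrained Model-Based OPE**
> 1. Compute the empirical laws $\hat J_h$ and the least number $N$ of visits to any state at any step.
> 2. For failure probability $\zeta$, set $\delta=\sqrt{8(SA+\log(SH/\zeta))/N}$.
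> 3. Let $\mathcal G$ contain the marginalized kernels of admissible models with $\|J_h(\cdot\mid s)-\hat J_h(\cdot\mid s)\|_1\le\delta/2$ for all $h,s$. Use the true trends if known, and all trends bounded by $R$ otherwise.
> 4. Return $\hat V^\pi=\inf_{\mathbb P\in\mathcal G}V^\pi(\mathbb P)$.

An empirical law of $N$ samples on $k$ points has $\ell_1$ error above $t$ with probability at most $2^ke^{-Nt^2/2}$. So the true model passes step 3 with probability at least $1-\zeta$. On that event, telescoping the Bellman equation gives, for every $\pi$,
$$0\le V^\pi-\hat V^\pi\le\frac{H^2}{2}\max_{(s,a)\text{ played by }\pi}W(\delta,H).\tag{1}$$
For unknown trends, replace $W$ by $W^*$.

## 3 OPE for Resonant Actions

We begin with an obstruction that no amount of data removes. All lower bounds are proved in Appendix A.

**Theorem 1 (Lower Bound for Resonant Actions).** *Let $D<\infty$. For every $H$, there are two admissible two-state MDPs with trend $v$ and identical data distributions whose marginalized kernels under $a$ differ by*
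$$\Delta\ge\frac18\left(\frac{\min(\varepsilon,1)}{27}\right)^{D}.$$
*The values of the policy that always plays $a$ differ by $(H-1)\Delta$.*

The only other limit on the order of the bias is a shortage of timesteps. With $\mathbb N=\{0,1,\dots\}$ and $|m|=\sum_jm_j$, put
$$\Lambda_d=\{m\cdot v: m\in\mathbb N^A,\ |m|=d\},\qquad d_H=\min\big(D,\ \inf\{d:|\Lambda_d|>H\}\big).$$
This is finite, because either $D=1$ or $|\Lambda_d|\ge d+1$ for all $d$.

**Theorem 2 (Exact Order of the Bias).** *For $\varepsilon,\delta\le1$,*
$$c\,\varepsilon^{d_H}\le W(\delta,H)\le C(\varepsilon^{d_H}+\delta),$$
*where $c>0$ depends on $v,H$ and $C$ depends on $v,\tau,d_H$. If $D<\infty$ and $H\ge\binom{D+A-2}{A-1}$, then $d_H=D$ and both constants can be taken independent of $H$.*

Appendix B proves the upper bound with an explicit extrapolation $\sum_hc_hJ_h(a,\cdot\mid s)$, whose weights solve one linear system. For rationally independent trends, $d_H\sim((A-1)!\,H)^{1/(A-1)}$.

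**Comparison with Intersected Uncertainty Sets.** Let $p_h=\pi_{b,h}(a\mid s)$. The method of Kausik et al. allows every kernel whose ratio to the observed one lies in $[\alpha_h,\beta_h]$ for all $h$, where $\alpha_h=p_h+(1-p_h)/\Gamma$ and $\beta_h=p_h+\Gamma(1-p_h)$. Suppose the next state is a fair coin. Since $\alpha_h+\beta_h\ge2$, their set contains a coin with probability $\max_h\alpha_h/2$. Its width is therefore at least of order $\varepsilon$ under every trend. Theorem 2 improves this order whenever no other action shares the trend of $a$ and $H\ge A$.

## 4 OPE for Non-Resonant Actions

Theorem 2 concerns small $\varepsilon$, and its constant depends on $d_H$. It does not imply consistency at a fixed sensitivity. In this section $\Gamma$ is arbitrary, and
$$L=\min\{H,\log(1/\delta)\}$$
measures the information in the data. Constants may depend on $v,R,\tau,\Gamma$, but not on $H$, $n$ or $\delta$.

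**Theorem 3 (Consistency Criterion).** *The following are equivalent:*

1. *$D=\infty$.*
2. *$W(\delta,H)\to0$ as $L\to\infty$.*
3. *$W^*(\delta,H)\to0$ as $L\to\infty$.*

*If $D<\infty$ and $\varepsilon\le1$, then $\limsup_{L\to\infty}W^*(\delta,H)\le C\varepsilon^D$, with $C$ depending only on $v,\tau$.*

The proof, in Appendix C, rests on one fact. Data collected along the trend $v$ determine the data that would have been collected along the trend $(\ell(v_j))_j$, for *every* $\mathbb Q$-linear map $\ell$. Such maps need not preserve order. One of them makes $a$ the fastest-growing action exactly when $D=\infty$.

The criterion applies action by action. Under trends $(0,1,\sqrt2,2)$, the third action can be learned, while the second keeps a bias of order $\varepsilon^2$.

### 4.1 Sample Complexity

For commensurable $v$, we have $D=\infty$ exactly when $v_a$ is the strict maximum or minimum. The next theorem is proved in Appendix D.

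**Theorem 4 (Rates for Non-Resonant Actions).**

*(a) If $v$ is commensurable and $D=\infty$, then $W(\delta,H)\le Ce^{-cL}$.*

*(b) For Lebesgue-almost every $v$ and every action $a$,*
$$W(\delta,H)\le C\exp\big(-cL^{1/(2A+6)}\big),\qquad W^*(\delta,H)\le C\exp\big(-cL^{1/(4A+12)}\big).$$

Part (a) gives a polynomial rate in $N$ once $H\ge\log N$. In part (b), accuracy $1/k$ needs a horizon polylogarithmic in $k$ and quasi-polynomially many visits. By (1), the infinite-data error of the total $H$-step value then tends to zero as $H$ grows.

The rate in (b) cannot be made polynomial, even for an extreme action.

**Theorem 5 (Lower Bound for Incommensurable Trends).** *Let $v$ be incommensurable, let $a$ be any action, and let $\gamma>0$. There is $c>0$ with the following property. For all $n$ and $H$, two admissible MDPs with trend $v$ have $n$-trajectory laws within total variation $1/4$, while their kernels under $a$ differ by $\Delta\ge c(nH)^{-\gamma}$. The values of always playing $a$ differ by $(H-1)\Delta$.*

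Consequently, with three or more actions, no linear trend allows polynomial rates for all of them.

## 5 Policy Optimization under Trends

**Corollary 6 (Suboptimality).** *Let $\hat\pi$ maximize $\hat V^\pi$. With probability at least $1-\zeta$, for every evaluation policy $\pi$, the difference $V^\pi-V^{\hat\pi}$ is at most the right side of (1). Conversely, every learner has expected suboptimality at least $(H-1)\Delta/8$ on one of the MDPs of Theorem 1.*

*Proof.* The first claim follows from $V^{\hat\pi}\ge\hat V^{\hat\pi}\ge\hat V^\pi$ and (1).

In the MDPs of Appendix A, action $a$ changes the next expected reward by $\pm\Delta/2$ relative to all other actions, and each state always has probability at least $1/4$. So the two suboptimalities of any policy sum to at least $(H-1)\Delta/4$. The learner's output has the same law in both MDPs. ∎

## 6 Conclusion and Future Work

The resonance order determines how much confounding bias a linear trend removes. Three matters remain open. The value bounds match in $\varepsilon$ but differ by a factor $H$. We do not claim that the exponents in Theorem 4(b) are optimal, nor that Algorithm 1 is computationally efficient. Finally, the positive results use the softmax form, and it would be useful to know what replaces resonance for other choice models.

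## Appendix A: Lower Bounds

Increasing $\Gamma$ enlarges the model class, so assume $\varepsilon\le1$. Write
$$\pi_x(j\mid w)=\frac{w_je^{v_jx}}{\sum_iw_ie^{v_ix}},\qquad t_j(x)=\frac{e^{v_jx}}{\sum_ie^{v_ix}}.$$
Let $\mathbf e_a$ be the $a$-th unit vector. For a polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients.

We use Descartes' rule: a nonzero real combination of $k$ distinct exponentials $e^{\lambda x}$, $\lambda\in\mathbb R$, has at most $k-1$ real zeros.

### A.1 From Polynomials to MDPs

**Lemma 7.** *Let $Q$ be a real homogeneous polynomial of degree $d\ge1$ in $A$ variables, with $Q(\mathbf e_a)=1$. There are admissible two-state MDPs $\mathcal M_\pm$ with trend $v$ such that*
$$\|J_h^+(\cdot\mid s)-J_h^-(\cdot\mid s)\|_1\le|Q(t(x_h))|\qquad\text{for all }h,s.$$
*Their kernels under $a$ differ by $\Delta\ge(\varepsilon/27)^d/(4\|Q\|)$, and the values of always playing $a$ differ by $(H-1)\Delta$.*

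*Proof.* **A signed measure.** Put $\eta=\sqrt\Gamma-1$, so that $(\sqrt2-1)\varepsilon\le\eta\le1$. Let $\chi$ be the law on $[1,1+\eta]^A$ with independent coordinates, each equal to $1$ plus a sum of $d$ independent uniforms on $[0,\eta/d]$.

The distributional derivative of one such uniform density has total variation norm $2d/\eta$. In a partial derivative of $\chi$ of order $d$, each differentiation can fall on a different uniform factor. Hence
$$\sigma=\frac{(\eta/2d)^d}{\|Q\|}\;w_a^{-1}\,Q(\partial)\chi$$
is a signed measure on the cube with norm $\|\sigma\|\le1$.

We have $Q(\partial_w)(t\cdot w)^{-1}=(-1)^dd!\,Q(t)(t\cdot w)^{-d-1}$. Integration by parts gives, for every probability vector $t$,
$$\int\frac{t_aw_a}{t\cdot w}\,d\sigma=\frac{d!\,(\eta/2d)^d}{\|Q\|}\;t_aQ(t)\int(t\cdot w)^{-d-1}d\chi.$$
Here $1\le t\cdot w\le2$, $(d/e)^d\le d!\le d^d$ and $\|Q\|\ge1$. Taking $t=t(x)$ and then $t=\mathbf e_a$ yields
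$$\Big|\int\pi_x(a\mid w)\,d\sigma\Big|\le|Q(t(x))|,\qquad \int d\sigma\ge\frac{(\eta/4e)^d}{2\|Q\|}\ge\frac{(\varepsilon/27)^d}{2\|Q\|}.\tag{2}$$

**Environments.** Choose a probability measure $\mu\ge|\sigma|$ on the cube, and let $\phi=d\sigma/d\mu\in[-1,1]$. The states are $0$ and $1$, the initial state is uniform, and $r(s,\cdot)=s$. Each step draws the confounder $w\sim\mu$ and an action from $\pi_{x_h}(\cdot\mid w)$. In $\mathcal M_\pm$, action $a$ leads to state $1$ with probability $\frac12\pm\frac14\phi(w)$. Every other action does so with probability $\frac12$.

Then $\|J_h^+-J_h^-\|_1=|\int\pi_{x_h}(a\mid w)\,d\sigma|$ and $\Delta=\frac12\int d\sigma$, so (2) gives the bounds. Transitions ignore the current state, so the values differ by $(H-1)\Delta$.

**Admissibility.** The odds of any action vary over the cube by a factor of at most $(1+\eta)^2=\Gamma$, and its marginal odds lie within the same range. At $h=1$, each action has probability at least $1/(2A)$.

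Finally, only the $\mu$-means of $\pi_{x_h}(j\mid w)$, $\phi(w)\pi_{x_h}(a\mid w)$ and $\phi(w)$ matter. These are finitely many bounded functions. By Carathéodory's theorem, a finitely supported $\mu$ has the same means. ∎

### A.2 Proof of Theorem 1 and the Lower Bound in Theorem 2

Take $j_1,\dots,j_D$ from Definition 1 and put $Q(t)=t_a^D-t_{j_1}\cdots t_{j_D}$. Then $Q(t(x))=0$ for all $x$, $Q(\mathbf e_a)=1$ and $\|Q\|=2$. Lemma 7 proves Theorem 1, and also the lower bound of Theorem 2 when $d_H=D$.

Otherwise $|\Lambda_d|>H$ for $d=d_H$. Choose $H+1$ monomials $t^m$ of degree $d$ with distinct values of $m\cdot v$, including $t_a^d$. Some nonzero combination $Q$ of them vanishes at $t(x_1),\dots,t(x_H)$. Its coefficient on $t_a^d$ is nonzero, since otherwise a combination of $H$ exponentials would have $H$ zeros. Normalize this coefficient to $1$ and apply Lemma 7. ∎

### A.3 Proof of Theorem 5

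By incommensurability, there are actions $j,k$ with $v_j-v_a=\alpha\ne0$ and $v_k-v_a=\alpha\vartheta$, where $\vartheta$ is irrational. Fix $q\ge2$ and let $M$ be large. Below, $M^{O(1)}$ denotes a factor between $M^{-C}$ and $M^{C}$, with $C$ depending on $q$ and $v$.

The $qM$ numbers
$$\lambda_{ml}=\alpha(m+l\vartheta),\qquad 0\le m<M,\quad 0\le l<q,$$
are distinct. Let $\Pi_{ml}$ be the product of $\lambda_{ml}-\lambda_{m'l'}$ over all other index pairs. With $d=M+q$, set
$$Q(t)=\sum_{m,l}\frac{\Pi_{00}}{\Pi_{ml}}\;t_j^m\,t_k^l\,t_a^{d-m-l}.$$
Then $Q(\mathbf e_a)=1$.

**Coefficients.** For a fixed non-integer $z$,
$$\prod_{m'=0}^{M-1}|m-m'+z|=|z|\prod_{i=1}^m|i+z|\prod_{i=1}^{M-1-m}|i-z|=m!\,(M-1-m)!\,M^{O(1)}.$$
Apply this with $z=(l-l')\vartheta$ for $l'\ne l$. The factors with $l'=l$ contribute exactly $m!\,(M-1-m)!$. Thus
$$|\Pi_{ml}|=|\alpha|^{qM}\big(m!\,(M-1-m)!\big)^qM^{O(1)}.$$
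Since $\binom{M-1}{m}\le2^M$, we obtain $\|Q\|\le2^{qM}M^{O(1)}$.

**Size along the trend.** The quantity $Q(t(x))$ equals $t_a(x)^d\,\Pi_{00}$ times the divided difference of $\lambda\mapsto e^{\lambda x}$ at the nodes $\lambda_{ml}$. That divided difference is $x^{qM-1}e^{\lambda x}/(qM-1)!$ for some $\lambda$ in their convex hull. By Stirling's formula, for $x\in[0,1]$,
$$|Q(t(x))|\le(|\alpha|/q)^{qM}e^{|\alpha|M}M^{O(1)}.$$

**Choice of parameters.** Put $\rho=2|\alpha|e^{|\alpha|}/q$. For $M\ge M_0(q,v)$, Lemma 7 gives $\rho^{qM}$-close models with $\Delta\ge(\varepsilon/81)^{qM}$, using $d\le qM$. Choose $q$ so large that $\rho^\gamma\le\varepsilon/81$.

Let $M\ge M_0$ be least with $nH\rho^{qM}\le\frac12$. Coupling the $nH$ transitions bounds the total variation between the datasets by $\frac14$. Minimality gives $\rho^{qM}\ge c/(nH)$, so $\Delta\ge\rho^{\gamma qM}\ge c^\gamma(nH)^{-\gamma}$. ∎

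## Appendix B: Upper Bound on the Order of the Bias

### B.1 Reduction to a Signed Measure

Normalize $w(u)=\pi_{b,1}(\cdot\mid s,u)$ and let $p=\pi_{b,1}(\cdot\mid s)$. Assumption 2 gives $w_j(u)/p_j\in[1/\Gamma,\Gamma]$. So $w(u)$ lies in the compact set $K$ of probability vectors with all entries at least $\kappa=\tau/\Gamma$. None of our upper-bound proofs uses Assumption 2 for $h>1$.

Take two $\delta$-close models with trend $v$ and a set $B$ of next states. In each model, place mass $P(u\mid s)\mathbb P(B\mid s,a,u)$ at $w(u)$. Let $\sigma$ be the difference of these two measures, and put
$$F(x)=\int\pi_x(a\mid w)\,d\sigma(w).$$
Then
$$\|\sigma\|\le2,\qquad|F(x_h)|\le\delta\ \text{ for all }h,\qquad\sigma(K)=\mathbb P(B\mid s,a)-\mathbb P'(B\mid s,a).\tag{3}$$
To bound $W$, it suffices to bound $|\sigma(K)|$.

### B.2 Proof of the Upper Bound in Theorem 2

**Extrapolation weights.** Let $d=d_H$ and $k=|\Lambda_{d-1}|\le H$. Select $k$ of the points $x_h$ at mutual distance at least $1/(2k)$. All sums over $h$ below use these points. By Descartes' rule, there are unique $g_h$ with
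$$\sum_hg_he^{\lambda x_h}=\mathbf 1\{\lambda=(d-1)v_a\}\qquad\text{for all }\lambda\in\Lambda_{d-1}.$$
Such separated tuples of points form a compact set, so $\sum_h|g_h|$ is bounded in terms of $v$ and $d$.

The only $m$ with $|m|=d-1$ and $m\cdot v=(d-1)v_a$ is $(d-1)\mathbf e_a$. Any other would give $D\le d-1$ after deleting its $a$-th coordinate.

Using the first model's $p$, set
$$Z_h=\sum_jp_je^{v_jx_h},\qquad q_{h,j}=\frac{p_je^{v_jx_h}}{Z_h},\qquad c_h=\frac{g_h(Z_h/p_a)^{d-1}}{q_{h,a}}.$$
Then $\sum_h|c_h|\le C(v,\tau,d)$, and
$$\sum_hc_h\,q_{h,a}\,Q(q_h)=Q(\mathbf e_a)\tag{4}$$
for every monomial $Q$ of degree $d-1$. Multiplying by powers of $\sum_jq_j=1$ extends (4) to all polynomials of degree less than $d$.

**Bias.** For $w$ in the support of $\sigma$, define $\xi$ by $w_j/w_a=(1+\xi_j)p_j/p_a$. Then $\xi_a=0$ and
$$\pi_{x_h}(a\mid w)=\frac{q_{h,a}}{1+q_h\cdot\xi}.$$
The two models' initial propensities are within a factor $1+\delta/\tau$ of each other. Hence
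$$\|\xi\|_\infty\le\Gamma^2(1+\delta/\tau)^2-1\le C(\varepsilon+\delta).$$

Apply (4) to $Q(q)=\sum_{i<d}(-q\cdot\xi)^i$, which has $Q(\mathbf e_a)=1$. This gives
$$\Big|1-\sum_hc_h\pi_{x_h}(a\mid w)\Big|=\Big|\sum_hc_h\pi_{x_h}(a\mid w)(q_h\cdot\xi)^d\Big|\le C(\varepsilon+\delta)^d.$$
Integrating against $\sigma$ and using (3) yields $|\sigma(K)|\le C(\varepsilon^d+\delta)$.

The last claim of the theorem follows from Theorem 1 and the bound $|\Lambda_d|\le\binom{d+A-1}{A-1}$. ∎

## Appendix C: Proof of the Consistency Criterion

### C.1 A Dirichlet Expansion

Adding a constant to $v$ changes neither the policy nor $D$. So assume $\max_jv_j=0$, and hence $v\in[-2R,0]^A$. Let $I=\{j:v_j=0\}$ and $y_j=w_j/\sum_{i\in I}w_i$. For $\theta$ vanishing on $I$, put
$$\Phi(\theta)=\int\frac{w_ae^{\theta_a}}{\sum_jw_je^{\theta_j}}\,d\sigma,$$
so that $F(x)=\Phi(xv)$.

Suppose $|e^{\theta_j}|\le\kappa/2$ for all $j\notin I$. Then $\sum_{j\notin I}y_j|e^{\theta_j}|\le\frac12$, and a geometric series gives
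$$\Phi(\theta)=e^{\theta_a}\sum_{m\in\mathbb N^{I^c}}b_me^{m\cdot\theta},\qquad b_m=(-1)^{|m|}\frac{|m|!}{m!}\int y_a\,y^m\,d\sigma,\tag{5}$$
with $\sum_m|b_me^{m\cdot\theta}|\le2\|\sigma\|/\kappa$. Fix $X_0\ge0$ with $e^{v_jX_0}\le\kappa/2$ for all $j\notin I$. Then (5) applies to $\theta=xv$ whenever $\operatorname{Re}x\ge X_0$.

**Lemma 8 (Uniqueness).** *Let $\sigma$ be any finite signed measure on $K$. If $D=\infty$ and $F=0$ on $[0,1]$, then $\sigma(K)=0$.*

*Proof.* The function $F$ is real-analytic, so it vanishes on $\mathbb R$. Only finitely many exponents $m\cdot v$ exceed any given number. It follows that
$$\sum_{m:\ m\cdot v=\lambda}b_m=0\qquad\text{for every }\lambda,\tag{6}$$
because the largest $\lambda$ violating this would dominate (5) as $x\to\infty$.

Identify the $\mathbb Q$-span of the $v_j$ with $\mathbb Q^k$. Since $D=\infty$, zero is not a rational convex combination of the vectors $v_j-v_a\in\mathbb Q^k$, $j\ne a$. A nonempty polytope with rational constraints has a rational point, so zero is not a real convex combination of them in $\mathbb R^k$ either. A separating hyperplane gives a real-valued $\mathbb Q$-linear map $\ell$ with
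$$\ell(v_j)<\ell(v_a)\qquad\text{for all }j\ne a.$$

Put $\tilde v_j=\ell(v_j)$, which vanishes on $I$. For $|z|<1$ and all large $x$, expansion (5) applies to $\theta=xv+z\tilde v$. Its exponent
$$m\cdot\theta=x\,(m\cdot v)+z\,\ell(m\cdot v)$$
depends on $m$ only through $m\cdot v$. So (6) gives $\Phi(xv+z\tilde v)=0$ on an open subset of $\mathbb R^2$, and real-analyticity extends this to all $(x,z)$.

Now set $x=0$ and let $z\to\infty$. The integrand of $\Phi(z\tilde v)$ tends to $1$ uniformly on $K$, so $\sigma(K)=0$. ∎

### C.2 Propagation of Smallness

Let $\Sigma$ be the strip $|\operatorname{Im}x|<\varrho$, where $\varrho=1/(4R)$. On $\Sigma$, every $e^{v_jx}$ has argument in $(-\frac12,\frac12)$. So $\pi_x(j\mid w)$ is holomorphic and bounded by $2$ there. On $\operatorname{Re}x>X_0$ it is holomorphic and bounded by $2/\kappa$.

We use the two-constants theorem [Ransford, 1995, Section 4.3]. Suppose a holomorphic function is bounded by $B_1$ on a domain and has boundary limsup at most $B_0\le B_1$ on a Borel set $E$. Then it is bounded by $B_0^\omega B_1^{1-\omega}$, where $\omega$ is the harmonic measure of $E$ at the given point.

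**Lemma 9.** *Let $G$ be holomorphic and bounded by $B_1$ on $\Sigma$ and real on $\mathbb R$, with $|G(x_h)|\le\delta$ for all $h$. Then $|G|\le Ce^{-cL}$ on each compact subset of $\Sigma$. If $G$ extends holomorphically to $\operatorname{Re}x>X_0$ with the same bound, then*
$$|G(X_0+z)|\le C\exp\big(-cL\operatorname{Re}z/|z|^2\big)\qquad\text{for }\operatorname{Re}z\ge1.\tag{7}$$
*The constants depend only on $B_1$, $\varrho$, and the compact set or $X_0$.*

*Proof.* We may assume $L$ is large. Let $k=\lfloor\varrho L/4\rfloor$. Since $L\le H$, the grid contains $k$ equally spaced points that start at $0$ and end in $[\varrho/4,\varrho/2]$.

Between the end points, Lagrange interpolation at these nodes amplifies errors by at most $2^k$. By Cauchy's estimate, its remainder is at most $B_12^{-k}$. Thus on $[0,\varrho/4]$,
$$|G|\le2^k\delta+B_12^{-k}\le Ce^{-cL}.$$
The two-constants theorem on $\Sigma\setminus[0,\varrho/4]$ gives the first claim.

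In particular, $|G|\le Ce^{-cL}$ on the segment $X_0+i[-\varrho/2,\varrho/2]$. By the Poisson formula, this segment has harmonic measure at least $c\operatorname{Re}z/|z|^2$ at $X_0+z$ in the half-plane. A second application of the theorem gives (7). ∎

### C.3 Recovering the Trend

**Lemma 10.** *Consider $\delta$-close admissible models with trends $v,v'\in[-2R,0]^A$, each with maximum $0$. Then $\|v-v'\|_\infty\to0$ as $L\to\infty$, uniformly over such pairs. If $v$ has a unique maximal entry, then $\|v-v'\|_\infty\le Ce^{-c\sqrt L}$.*

*Proof.* Let $p_j(x)=\mathbb E\,\pi_x(j\mid w)$ in the first model, and define $p'_j$ from the second model and its trend. For $x\ge0$, both $p_j(x)e^{-v_jx}$ and $p'_j(x)e^{-v'_jx}$ lie in $[\kappa,1/\kappa]$.

Apply Lemma 9 to $p_j-p_j'$. For each fixed $X>0$, it gives $p'_j(X)/p_j(X)\to1$ uniformly. Hence $\limsup|v_j-v'_j|\le2\log(1/\kappa)/X$. Since $X$ is arbitrary, the first claim follows.

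For the second claim, take $L$ large. Then $v$ and $v'$ have the same unique maximizer, and their other entries are at most $-g$ for a fixed $g>0$. So (7) applies to $p_j-p'_j$ after enlarging $X_0$. Also
$$p_j(x)=e^{v_jx}(\mathbb Ey_j)\big(1+O(e^{-gx})\big),\qquad\text{so}\qquad\log\frac{p_j(X+1)}{p_j(X)}=v_j+O(e^{-gX}),$$
and likewise for the second model. At $X$ and $X+1$, (7) gives $|p'_j/p_j-1|\le Ce^{2RX-cL/X}$. Taking $X$ to be a small multiple of $\sqrt L$ completes the proof. ∎

### C.4 Proof of Theorem 3

Statement 3 implies statement 2, which implies statement 1 by Theorem 1.

Suppose $D=\infty$, and take any sequence of measures satisfying (3) with $L\to\infty$. Every subsequence has a further subsequence converging weakly to a signed measure $\sigma$ on $K$. The associated functions $F$ are uniformly Lipschitz and the grids become dense, so the limit function vanishes on $[0,1]$. Lemma 8 gives $\sigma(K)=0$. Total mass is weakly continuous on $K$, so the masses tend to zero. This proves statement 2.

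For unknown trends, replace $v'$ by $v$ in the second model. This preserves its marginalized kernel and its policy at $h=1$. It changes each $J'_h$ by at most $2\|v-v'\|_\infty$ in $\ell_1$. So (3) holds with
$$\delta'=\delta+2\|v-v'\|_\infty\tag{8}$$
in place of $\delta$, and $\delta'\to0$ by Lemma 10. The preceding argument now gives statement 3. When $D<\infty$, Appendix B.2 gives the bound $C(\varepsilon^D+\delta')$ for large $L$, which proves the last claim. ∎

## Appendix D: Proof of the Rates, Theorem 4

Let $X_1=X_0+1$. By (5) and (7), the function
$$G(z)=\sum_mb_me^{(m\cdot v)X_1}e^{i(m\cdot v)z},\qquad z\in\mathbb R,$$
has coefficients whose absolute values sum to at most $4/\kappa$, and
$$|G(z)|\le C\exp\big(-cL/(1+z^2)\big).\tag{9}$$

**Part (a).** Reversing time negates $v$ and changes only the constant $\kappa$. So we may assume that $a$ is the unique maximizer. Then $y_a=1$ and $b_0=\sigma(K)$. By commensurability $G$ is periodic, and its mean over one period is $b_0$. Now (9) gives $|\sigma(K)|\le Ce^{-cL}$.

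**Part (b).** By the Borel–Cantelli lemma, almost every $v$ satisfies $|k\cdot v|\ge c\|k\|_1^{-A}$ for some $c>0$ and all nonzero $k\in\mathbb Z^A$ with zero sum. This property is unaffected by shifting $v$, and it makes the maximizer unique.

Assume $L$ is large, let $d=\lfloor L^{1/(2A+6)}\rfloor$, and fix $m$ with $|m|\le d$. If $m'\cdot v$ is within $1$ of $m\cdot v$, then $|m'|\le Cd$. Therefore every $m'\ne m$ satisfies $|(m'-m)\cdot v|\ge cd^{-A}$.

Let $Y$ be a centered Gaussian with standard deviation $d^{A+1}$. Then
$$\mathbb E\big[G(Y)e^{-i(m\cdot v)Y}\big]=\sum_{m'}b_{m'}e^{(m'\cdot v)X_1}\exp\Big(-\tfrac12d^{2A+2}\big((m'-m)\cdot v\big)^2\Big).$$
The terms with $m'\ne m$ total at most $Ce^{-cd^2}$ in absolute value. The left side obeys the same bound: use (9) when $|Y|\le d^{A+2}$, and the Gaussian tail otherwise. Since $e^{-(m\cdot v)X_1}\le e^{Cd}$, we conclude that
$$\Big|\int y_a\,y^m\,d\sigma\Big|\le|b_m|\le Ce^{-cd^2}\qquad\text{for all }|m|\le d.$$

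If $a$ is the maximizer, taking $m=0$ bounds $|\sigma(K)|$. Otherwise, taking $m=k\mathbf e_a$ bounds the integrals of $y_a,y_a^2,\dots,y_a^d$. Write
$$1=(1-\kappa y_a)^d+\big[1-(1-\kappa y_a)^d\big]$$
and integrate against $\sigma$. Since $\kappa\le y_a\le1/\kappa$,
$$|\sigma(K)|\le2(1-\kappa^2)^d+2^dCe^{-cd^2}\le C'e^{-c'd}.$$
This is the stated bound on $W$.

For $W^*$, Lemma 10 and (8) give $\delta'\le Ce^{-c\sqrt L}$. The same argument therefore applies with $c\sqrt L$ in place of $L$. ∎
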